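\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\abstr}{\mathrm{abstr}}
\newcommand{\intr}{\mathrm{int}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Path Abstraction for Markov Reward Models: A Short Correctness Proof via Dual Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Path Abstraction for MRMs: A Short Correctness Proof}
\institute{}
\maketitle

\begin{abstract}
Path abstraction replaces the paths through a set of states of a Markov reward model by single transitions.
Hartmanns and Modderman showed, for finite substochastic models with real transition rewards, that the result is again such a model, and that abstracting over $A$ and then over $B\supseteq A$ equals abstracting over $B$.
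In this paper, we give a short, self-contained proof of both theorems under the same hypotheses, including the absolute convergence of the defining sums.
We store the probability and the reward of a path in one dual number, so that a single product rule governs both.
Convergence follows from a halving inequality for the vector of exit probabilities.
The absorption theorem then amounts to regrouping one sum.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two standard questions in probabilistic model checking (PMC) are how likely a system is to reach a goal, and how much reward it is expected to collect on the way.
The first is asked of a discrete-time Markov chain (DTMC), and the second of a Markov reward model (MRM), which is a DTMC with rewards on its transitions.
\emph{Path abstraction}, introduced by \'Abrah\'am et al.~\cite{AJWKB10}, solves such a model piece by piece.
It takes a set $A$ of states and summarises all ways of crossing $A$ from a given entry to a given exit in one transition.
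The intermediate models can serve as compact counterexamples.

Two properties justify applying this operation repeatedly.
\emph{Well-definedness} says that the infinite sums describing the new model converge and satisfy the model axioms.
\emph{Monotonic absorption} says that an abstraction over $B$ is unaffected by an earlier abstraction over any $A\subseteq B$.

\paragraph{State of the art.}
Hartmanns and Modderman proved both properties for DTMCs~\cite{HM25}, treating a chain as a function on words.
These proofs take about six pages by the authors' count~\cite{HM26b}.
They then extended the properties to MRMs~\cite[Thms.~3 and~4]{HM26a}, by two further calculations on top of the DTMC theorems.
That paper evaluates the reward sums through expected visiting times of transitions, using a spectral radius bound on the states that can leave $A$.
Their Isabelle/HOL formalisation~\cite{HM26b} covers all four theorems and identifies convergence as the hardest part.
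It bounds probabilities by induction on the depth of a language.
For rewards, it counts the occurrences of each transition, distinguishes cases by reachability, bounds the mass of a language of return paths, and lifts the result to concatenations.

\paragraph{Our contributions.}
We give a simpler proof of these theorems in the same generality: the model is finite and substochastic, rewards may have either sign, and the abstraction sets are arbitrary.
There are three simplifications.
(i)~We encode an MRM as one multiplicative function into the dual numbers.
This removes both reward calculations, and the DTMC theorems become a special case.
(ii)~We obtain all convergence statements from the series for the exit probabilities, whose tail halves after a fixed number of steps.
This needs no visiting times, spectral theory or reachability analysis.
(iii)~We check absorption on transitions only.
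There, it says that a language $sB^*t$ has the same weight before and after abstracting over $A$, so no decomposition theorem for general abstract paths is needed.
We assume nothing beyond elementary facts on absolutely convergent sums.

Several ingredients are borrowed.
The encoding in~(i) is Eisner's \emph{expectation semiring}~\cite{Eis02}; Watanabe et al.~\cite{WEAH23} likewise compose probabilities and expected rewards jointly.
The estimate in~(ii) adapts the textbook proof of geometric absorption in finite chains~\cite{KS60}, with the exit probabilities in place of the all-ones vector, as in Doob's $h$-transform.
The cutting property in Lemma~\ref{lem:cut} is part~2 of~\cite[Thm.~1]{HM25}, and our partition~\eqref{eq:partition} is a two-letter case of its part~4.
The descriptions of abstract transitions in~\eqref{eq:two} and~\eqref{eq:trans} also appear in~\cite{HM26a,HM26b}.
We prove all of these directly.
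A classical relative of absorption, which we do not use, is the quotient formula for Schur complements~\cite{CH69}.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation, and Sec.~\ref{sec:dual} introduces the encoding.
We define path abstraction and state the theorems in Sec.~\ref{sec:pa}, and prove them in Sec.~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Languages and Infinite Sums}

We write $S^*$ for the set of words over $S$, $S^+$ for the non-empty ones, and $|x|$ for the length of $x$.
Letters are identified with one-letter words, and juxtaposition denotes concatenation of words or languages.
For $L\subseteq S^*$, the set $L_\perp$ consists of the words in $L$ that have no proper prefix in $L$.
Words $xs$ and $sy$ with $s\in S$ can be glued at their common letter: $xs\star sy\equiv xsy$.

A family of reals has an unordered sum exactly when it is absolutely summable; we then call it \emph{summable}.
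We use two standard rules.
A summable family can be \emph{regrouped} along any partition of its index set without changing its sum.
If $(a_i)_i$ and $(b_j)_j$ are summable, then so is their \emph{product} $(a_ib_j)_{i,j}$, with sum $(\sum_ia_i)(\sum_jb_j)$.

\subsection{Markov Chains and Reward Models}

We use the free monoid definition of~\cite{HM26a,HM26b}.

\begin{definition}
\label{def:mrm}
An \emph{MRM} $\M=(S,s_0,\P,R)$ consists of a finite set $S$, a state $s_0\in S$, and functions $\P\colon S^+\to[0,1]$ and $R\colon S^+\to\R$ such that, for all $s\in S$ and $x,y\in S^*$,
\begin{enumerate}
\item $\P(s)=1$, $\ \P(xsy)=\P(xs)\P(sy)$, and $\sum_{t\in S}\P(st)\leqslant1$;
\item $R(s)=0$, and $R(xsy)$ equals $R(xs)+R(sy)$ if $\P(xsy)>0$ and $0$ otherwise.
\end{enumerate}
A \emph{DTMC} is a triple $(S,s_0,\P)$ as above; we identify it with the MRM that has $R=0$.
\end{definition}
For a set of goal states $G\subseteq S-\{s_0\}$, the \emph{reachability probability} and the \emph{expected reward} are
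\[
\P(\diamondsuit G)\equiv\sum_{x\in s_0(S-G)^*G}\P(x),
\qquad
\E(\diamondsuit G)\equiv\sum_{x\in s_0(S-G)^*G}\P(x)R(x).
\]
Both sums converge by Lemma~\ref{lem:conv} below.

\section{A Dual Number View on Markov Models}
\label{sec:dual}

The \emph{dual numbers} form the commutative ring $\D=\{p+\delta q\colon p,q\in\R\}$ with $\delta^2=0$.
We write $\re(p+\delta q)\equiv p$.
Sums in $\D$ are taken coordinatewise, so the regrouping and product rules remain valid.

Call $p+\delta q$ \emph{admissible} if $p>0$ or $p=q=0$.
Its \emph{decoding} is the pair $(p,q/p)$ in the first case and $(0,0)$ in the second.
The sum of a summable family of admissible numbers is admissible, since its real part vanishes only if every term is~$0$.

\begin{definition}
A \emph{weight function} is a map $W\colon S^+\to\D$ with admissible values such that, for all $s\in S$ and $x,y\in S^*$,
\begin{equation}
\label{eq:weight}
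W(s)=1,\qquad W(xsy)=W(xs)W(sy),\qquad \sum\nolimits_{t\in S}\re W(st)\leqslant1.
\end{equation}
If $W$ is summable on $L\subseteq S^+$, we write $W(L)\equiv\sum_{x\in L}W(x)$.
\end{definition}

\begin{lemma}
\label{lem:enc}
For fixed $S$ and $s_0$, setting $W(x)\equiv\P(x)(1+\delta R(x))$ gives a bijection from MRMs to weight functions.
Its inverse is pointwise decoding.
\end{lemma}
\begin{proof}
Decoding matches the admissible numbers $p(1+\delta r)$ one-to-one with the pairs $(p,r)$ that have $p>0$ or $p=r=0$.
Since
\[
p(1+\delta r)\cdot p'(1+\delta r')=pp'\bigl(1+\delta(r+r')\bigr),
\]
$W$ is multiplicative exactly when $\P$ is multiplicative and $R$ is additive on words of positive probability.
The other two conditions in~\eqref{eq:weight} translate literally.
The bound $\P(x)\leqslant1$ follows because $\P(x)$ is a product of transition probabilities.\qed
\end{proof}

\section{Path Abstraction and PMC}
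\label{sec:pa}

\subsection{Motivating Example}

Consider the following fragment of the running example of~\cite{HM26b}.
The states of $A=\{a,b\}$ move to each other with probability $\frac12$ and reward~$2$.
State $a$ also moves to $t\notin A$ with probability $\frac12$ and reward~$1$, while $b$ has no transition to~$t$.
The loop $aba$ has weight $\frac14+\delta$, so
\[
W(aA^*t)=\sum_{n\geqslant0}\bigl(\tfrac14+\delta\bigr)^n\cdot\tfrac12(1+\delta)
=\frac{\frac12(1+\delta)}{\frac34-\delta}
=\tfrac23\bigl(1+\tfrac73\delta\bigr).
\]
Decoding gives probability $\frac23$ and reward $\frac73$, which are the values that path abstraction puts on the new transition from $a$ to~$t$.

\subsection{The Path Abstraction Operation}

Fix an MRM $\M=(S,s_0,\P,R)$ and a set $A\subseteq S$.
A position in a word is \emph{deleted} if both it and the preceding position carry letters of $A$.
Every other position, including the first, is \emph{kept}.
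Let $\red_A(w)$ be the word spelled by the kept positions of $w$.
Thus $\red_A$ shortens each maximal run of letters of $A$ to its first letter, as in~\cite{HM26b}.
An abstract path $x\in S^+$ stands for the set of concrete paths
\[
L_x\equiv\bigl(\red_A^{-1}(x)\bigr)_\perp .
\]
Removing a suffix of a word leaves its image under $\red_A$ unchanged exactly when no kept position is removed.
Hence
\begin{equation}
\label{eq:kept}
L_x=\{w\in S^+\colon \red_A(w)=x\text{ and the last position of $w$ is kept}\}.
\end{equation}

\begin{lemma}
\label{lem:cut}
For $s,t\in S$ and $x,y\in S^*$, we have $L_s=\{s\}$ and
\begin{equation}
\label{eq:two}
L_{st}=\begin{cases}
\{st\},&\text{if }s\notin A,\\
sA^*t,&\text{if }s\in A\text{ and }t\notin A,\\
\varnothing,&\text{if }s,t\in A,
\end{cases}
\end{equation}
and $(u,v)\mapsto u\star v$ is a bijection $L_{xs}\times L_{sy}\to L_{xsy}$.
\end{lemma}
\begin{proof}
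We use~\eqref{eq:kept}, which gives $L_s=\{s\}$ at once.
After a letter outside $A$, the next position is kept.
After a letter in $A$, the next kept position is the first later one with a letter outside $A$.
This gives~\eqref{eq:two}.
The status of a position depends only on its letter and the preceding one, so gluing or cutting words at a kept position changes no status.
Gluing therefore maps $L_{xs}\times L_{sy}$ into $L_{xsy}$, and cutting at the $|xs|$-th kept position is its inverse.\qed
\end{proof}

The \emph{interior} of $A$ consists of its states that are neither initial nor entered from outside:
\[
\intr(\M,A)\equiv\{t\in A-\{s_0\}\colon\P(st)=0\text{ for all }s\in S-A\}.
\]
The remaining states of $A$ are called its input states in~\cite{HM26a,HM26b}, from where we take the next definition.

\begin{definition}
\label{def:abstr}
The \emph{path abstraction} $\abstr(A,\M)\equiv(S,s_0,\P',R')$ has $\P'(s)\equiv1$ and $R'(s)\equiv0$ for $s\in S$, and, for $|x|\geqslant2$,
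\begin{align*}
\P'(x)&\equiv\begin{cases}
\sum_{w\in L_x}\P(w),&\text{if $x$ has no letter in }\intr(\M,A),\\
0,&\text{otherwise,}
\end{cases}\\
R'(x)&\equiv\begin{cases}
\frac1{\P'(x)}\sum_{w\in L_x}\P(w)R(w),&\text{if }\P'(x)>0,\\
0,&\text{otherwise.}
\end{cases}
\end{align*}
\end{definition}
We can now state the two theorems of Hartmanns and Modderman.

\begin{theorem}[Well-definedness]
\label{thm:wd}
For every MRM $\M$ with state space $S$ and every $A\subseteq S$, the sums in Def.~\ref{def:abstr} converge absolutely, and $\abstr(A,\M)$ is an MRM.
\end{theorem}

\begin{theorem}[Monotonic absorption]
\label{thm:abs}
For every MRM $\M$ with state space $S$ and all $A\subseteq B\subseteq S$,
\[
\abstr(B,\abstr(A,\M))=\abstr(B,\M).
\]
\end{theorem}
The theorems for DTMCs are the case $R=0$.

\begin{remark}
The Isabelle statements in~\cite{HM26b} allow $\P$ and $R$ to be defined on words over an alphabet larger than $S$.
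This case follows by restricting to $S^+$.
Indeed, abstraction over a subset of $S$ reads only this restriction.
It assigns probability and reward $0$ to all other words of length at least two, which respects the axioms.
\end{remark}

\subsection{Path Abstraction as PMC}

The usual consequence for model checking needs no assumption on the transitions out of the goal states.

\begin{corollary}
If $G\subseteq S-\{s_0\}$ and $A\subseteq S-G$, then $\M$ and $\abstr(A,\M)$ have the same values of $\P(\diamondsuit G)$ and $\E(\diamondsuit G)$.
\end{corollary}
\begin{proof}
Let $B=S-G$, and let $W_B$ be the weight function of $\abstr(B,\M)$.
Neither $s_0$ nor a goal state is interior to $B$.
So Def.~\ref{def:abstr} and~\eqref{eq:two}, applied to $B$, give $\P(\diamondsuit G)+\delta\,\E(\diamondsuit G)=\sum_{g\in G}W_B(s_0g)$.
By Thm.~\ref{thm:abs}, replacing $\M$ with $\abstr(A,\M)$ does not change $W_B$.\qed
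\end{proof}

\section{Correctness of Path Abstraction}
\label{sec:proofs}

Throughout, $W$ is the weight function of $\M$, the languages $L_x$ are taken with respect to $A$, and $I\equiv\intr(\M,A)$.

\subsection{Proving Well-Definedness}

The only estimate we need is Lemma~\ref{lem:conv}, which we prove directly afterwards.

\begin{proof}[of Thm.~\ref{thm:wd}]
We first show that $V(x)\equiv W(L_x)$ defines a weight function.
By Lemmas~\ref{lem:cut} and~\ref{lem:conv}, $W$ is summable on $L_x$ for $|x|\leqslant2$, and we have $V(s)=1$ and $\sum_t\re V(st)\leqslant1$.
If $W$ is summable on $L_{xs}$ and $L_{sy}$, then Lemma~\ref{lem:cut} and the product rule show that it is summable on $L_{xsy}$, with
\[
V(xsy)=\sum_{(u,v)\in L_{xs}\times L_{sy}}W(u)W(v)=V(xs)V(sy).
\]
By induction on length, $V$ is thus defined on all of $S^+$ and multiplicative.
Its values are sums of admissible numbers, so they are admissible.

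Now let $W_A(x)\equiv0$ if $|x|\geqslant2$ and $x$ has a letter in $I$, and $W_A(x)\equiv V(x)$ otherwise.
This is again a weight function.
Only $W_A(xsy)=W_A(xs)W_A(sy)$ needs checking.
It is trivial if $x$ or $y$ is empty, and otherwise holds because $xsy$ has a letter in $I$ exactly when $xs$ or $sy$ does.
The pair $(\P'(x),R'(x))$ of Def.~\ref{def:abstr} is the decoding of $W_A(x)$.
By Lemma~\ref{lem:enc}, $\abstr(A,\M)$ is an MRM with weight function $W_A$.\qed
\end{proof}

\begin{lemma}[Convergence]
\label{lem:conv}
For every $A\subseteq S$ and $s\in A$, the function $W$ is summable on $sA^*(S-A)$, and its sum has real part at most~$1$.
\end{lemma}
\begin{proof}
For $a,b\in A$, let $Q(a,b)\equiv\P(ab)$ and $e(a)\equiv\sum_{t\notin A}\P(at)$.
Then $(Q^ne)(s)$ is the total probability of the words in $sA^n(S-A)$.
We compare vectors entrywise and write $\one$ for the all-ones vector.
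As $Q\geqslant0$ and $0\leqslant e\leqslant\one-Q\one$, telescoping gives $\sum_{n<m}Q^ne\leqslant\one-Q^m\one\leqslant\one$.
Hence
\[
h\equiv\sum\nolimits_{n\geqslant0}Q^ne\leqslant\one,
\]
which settles the real part.

The tails $Q^mh=\sum_{n\geqslant m}Q^ne$ decrease from $h$ to $0$.
Since $A$ is finite, some $N\geqslant1$ satisfies
\[
Q^Nh\leqslant\tfrac12h;
\]
at entries where $h$ is $0$, both sides vanish.
Iterating, with $k=\lfloor n/N\rfloor$, we get $Q^ne\leqslant Q^{kN}h\leqslant2^{-k}\one$.
Let $c\equiv\max_{a,b\in S}|R(ab)|$.
A word $w\in sA^n(S-A)$ has $n+1$ transitions, so $|R(w)|\leqslant c(n+1)$.
Therefore
\[
\sum_{w\in sA^*(S-A)}\P(w)\,|R(w)|\leqslant c\sum_{n\geqslant0}(n+1)\,2^{-\lfloor n/N\rfloor}<\infty,
\]
which settles the coefficient of $\delta$.\qed
\end{proof}

\subsection{Proving Monotonic Absorption}

The test for interior states in Def.~\ref{def:abstr} matters only at the first letter of a word.
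Indeed, let $t\in I$ and $s\in S$.
By~\eqref{eq:two}, either $L_{st}$ is empty, or $s\notin A$ and $L_{st}=\{st\}$ with $\P(st)=0$.
So $V(st)=0$, and by multiplicativity $V$ already vanishes on every word with a letter of $I$ after the first position.
Thus
\begin{equation}
\label{eq:first}
W_A(x)=W(L_x)\qquad\text{whenever the first letter of $x$ is not in $I$.}
\end{equation}
Together with~\eqref{eq:two}, this gives the weights of the abstract transitions:
\begin{equation}
\label{eq:trans}
W_A(st)=\begin{cases}
W(st),&\text{if }s\notin A,\\
W(sA^*t),&\text{if }s\in A-I\text{ and }t\notin A,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}

\begin{proof}[of Thm.~\ref{thm:abs}]
Both sides are MRMs by Thm.~\ref{thm:wd}.
Their weight functions are multiplicative, so it suffices to compare them on two-letter words.
We do so by applying~\eqref{eq:trans}, with abstraction set $B$, to $\M$ and to $\abstr(A,\M)$.

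Every $s\notin B$ lies outside $A$, so $W_A(st)=W(st)$ for all $t$.
The first case of~\eqref{eq:trans} therefore gives the same value for the two models.
It also follows that $B$ has the same interior $J$ in both, so the same case applies to each pair $(s,t)$.
Moreover, $I\subseteq J$ because $A\subseteq B$ and $S-B\subseteq S-A$.

It remains to show that $W_A(K)=W(K)$ for $K=sB^*t$ with $s\in B-J$ and $t\notin B$.
The map $\red_A$ deletes only letters of $B$ that directly follow a letter of $B$.
Hence $w\in K$ if and only if $\red_A(w)\in K$.
The last position of any $w\in K$ is kept, as $t\notin A$.
By~\eqref{eq:kept}, we obtain the partition
\begin{equation}
\label{eq:partition}
K=\biguplus\nolimits_{x\in K}L_x.
\end{equation}
By Lemma~\ref{lem:conv} for the set $B$, the function $W$ is summable on $K$, so we may regroup along~\eqref{eq:partition}.
Every $x\in K$ starts with $s\notin I$, so~\eqref{eq:first} applies, and
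\[
W(K)=\sum_{x\in K}W(L_x)=\sum_{x\in K}W_A(x)=W_A(K),
\]
as required.\qed
\end{proof}

\section{Conclusion}

We have given a short proof that path abstraction on finite substochastic MRMs is well-defined and monotonically absorbing.
In the dual number view, the first property comes from multiplying absolutely convergent sums, and the second from regrouping one.
A single estimate justifies both steps, including for abstraction sets that the chain may never leave.
Unlike the proof in~\cite{HM26b}, ours has not been machine-checked.
A natural next step is to find out how much it shortens the Isabelle development.

\begin{thebibliography}{8}

\bibitem{AJWKB10}
\'Abrah\'am, E., Jansen, N., Wimmer, R., Katoen, J.-P., Becker, B.:
DTMC model checking by SCC reduction.
In: QEST 2010, pp.~37--46. IEEE Computer Society (2010)

\bibitem{CH69}
Crabtree, D.E., Haynsworth, E.V.:
An identity for the Schur complement of a matrix.
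Proc. Amer. Math. Soc. \textbf{22}, 364--366 (1969)

\bibitem{Eis02}
Eisner, J.:
Parameter estimation for probabilistic finite-state transducers.
In: ACL 2002, pp.~1--8. Association for Computational Linguistics (2002)

\bibitem{HM25}
Hartmanns, A., Modderman, R.:
DTMC model checking by path abstraction revisited (extended version).
arXiv:2509.02393 (2025)

\bibitem{HM26a}
Hartmanns, A., Modderman, R.:
Path abstraction for Markov reward models.
arXiv:2608.25139 (2026)

\bibitem{HM26b}
Hartmanns, A., Modderman, R.:
Path abstraction for Markov reward models: An Isabelle formalisation in a free monoid view.
arXiv:2611.22523 (2026)

\bibitem{KS60}
Kemeny, J.G., Snell, J.L.:
Finite Markov Chains.
Van Nostrand (1960)

\bibitem{WEAH23}
Watanabe, K., Eberhart, C., Asada, K., Hasuo, I.:
Compositional probabilistic model checking with string diagrams of MDPs.
arXiv:2307.08765 (2023)

\end{thebibliography}

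\end{document}
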